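\documentclass[12pt, a4paper]{amsart}

\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\DM}{\ensuremath{\mathtt{DM}}}
\newcommand{\Alg}{\ensuremath{\mathtt{Alg}}}
\newcommand{\Sweep}{\ensuremath{\mathtt{Sweep}}}
\newcommand{\Cat}{\mathrm{Cat}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Stable Secretaries against an Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the stable secretaries problem, $n$ ranked applicants arrive one at a time
and are assigned irrevocably, on the basis of comparisons alone, to $n$ ranked
positions.
A matched applicant or position is \emph{satisfied} if it belongs to no
blocking pair.
We ask with what probability a prescribed number $k$ of applicants (or of
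positions) can be satisfied when an oblivious adversary chooses the arrival
order.
We prove that the optimal probability is $\exp(-\Theta(k^2/n))$ for all
$2 \le k \le n$.
In particular, the optimal expected number of satisfied applicants (or
positions) is $\Theta(\sqrt n)$; previously it was known to lie between $1$
and $O(\sqrt n)$.
We also show that with $N$ positions, where $n^{1+\epsilon} \le N \le 2^n$ for
a fixed $\epsilon > 0$, the optimal expected number of satisfied positions is
$\Theta(\sqrt{n \log N})$.
\end{abstract}

\maketitle

\section{Introduction}
The classical secretary problem asks for a probability, namely the chance of
filling one position with the best of a stream of applicants.
Babichenko, Emek, Feldman, Patt-Shamir, Peretz, and Smorodinsky \cite{BEFPPS}
extended it to many positions of differing attractiveness.
They judge an assignment by the number of applicants, or of positions, that
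are \emph{satisfied}, meaning matched and in no blocking pair in the sense of
Gale and Shapley \cite{GS62}.
They note that the probability of satisfying everybody is exponentially small,
and study the expected number of satisfied individuals instead.

Under random arrival this expectation is linear in the number $n$ of
positions.
Under adversarial arrival the results of \cite{BEFPPS} are negative: a
deterministic algorithm can guarantee only one satisfied individual, and a
randomized one only $O(\sqrt n)$ in expectation.
They leave open whether randomization helps at all.

This paper goes back to the probability of success and lets the target vary.
Suppose that an agency has promised to satisfy $k$ of its clients and has no
control over the arrival order.
\emph{With what probability can it keep the promise?}
For $k = 2$ this asks how reliably one can beat every deterministic algorithm,
and for $k = n$ it asks for a stable matching.
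One formula turns out to cover the entire range.

\subsection{The Model.}
We use the model and the terminology of \cite{BEFPPS}.
There is a set $G$ of \emph{girls} (positions) and a set $B$ of $n$
\emph{boys} (applicants), and each set is totally ordered by a common
preference $\succ$.
The decision maker \DM{} knows $n$ and the ordered set $G$.
The boys arrive one by one.
\DM{} learns how the new boy compares with the earlier ones, and then
irrevocably matches him to a free girl or leaves him unmatched.
Everybody prefers any partner to none.
A girl and a boy form a \emph{blocking pair} if each prefers the other to her
or his final situation.
An individual is \emph{satisfied} if she or he is matched and belongs to no
blocking pair.

Throughout, \DM{} may randomize, and the arrival order is fixed by an adversary
who knows the algorithm but not its coin tosses.
Except in Section~\ref{section:spare}, instances are \emph{balanced}, that is,
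$|G| = |B| = n$.
For $2 \le k \le n$, define
\[
P_b(n,k) \, = \, \max_{\text{algorithms}} \ \min_{\text{arrival orders}} \
\Pr(\text{at least $k$ boys are satisfied}) \, ,
\]
and define $P_g(n,k)$ in the same way for girls.
The algorithm may depend on $k$.

\subsection{Our Contribution.}
Our main result (Theorem~\ref{theorem:main}) is that $P_b(n,k)$ and $P_g(n,k)$
are both
\[
\exp \left( -\Theta \left( k^2 / n \right) \right)
\qquad \text{for all } 2 \le k \le n \, ,
\]
with universal constants.
Thus for $k \le \sqrt n$ the optimal probability of \emph{failure} is
$\Theta(k^2/n)$, and beyond $\sqrt n$ the probability of success decays like a
Gaussian tail.
It follows that the $O(\sqrt n)$ bound of \cite{BEFPPS} on the expectation is
tight (Corollary~\ref{corollary:expectation}).
We also determine, up to a constant factor, the number of advice bits that a
deterministic algorithm needs in order to satisfy $k$ individuals
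(Corollary~\ref{corollary:advice}).

We then consider $N \ge n$ girls.
The spare girls cannot increase the number of satisfied boys, but they do
increase the number of satisfied girls.
For $n \le N \le 2^n$ its optimal expectation lies between
$\Omega(\sqrt{n \log (2N/n)})$ and $O(\sqrt{n \log (2N)})$
(Theorem~\ref{theorem:spare}).
Table~\ref{table:results} lists the results.

\begin{table}
\begin{center}
\small
\begin{tabular}{|l|c|c|}
\hline
quantity & from \cite{BEFPPS} & this paper \\ \hline
probability of satisfying $k \ge 2$ & $O(\sqrt n / k)$ &
$\exp(-\Theta(k^2/n))$ [\ref{theorem:main}] \\ \hline
expected number satisfied & between $1$ and $O(\sqrt n)$ &
$\Theta(\sqrt n)$ [\ref{corollary:expectation}] \\ \hline
advice bits to satisfy $k \ge 2$ & at least $1$ &
$\Theta(k^2/n + \log k)$ [\ref{corollary:advice}] \\ \hline
expected number of satisfied & &
$\Theta(\sqrt{n \log N})$ [\ref{theorem:spare}] \\
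girls, $n^{1+\epsilon} \le N \le 2^n$ & & \\ \hline
\end{tabular}
\end{center}
\caption{\label{table:results}%
Optimal guarantees under adversarial arrival.
The first three rows concern balanced instances and hold for either side of
the market.}
\end{table}

The algorithms rest on two constructions.
The first splits the boys into monotone piles and fills the positions in such
a way that, at any moment, it can still switch to following a single long
pile.
This gives the range $k = O(\sqrt n)$.
The second runs many copies of the first in a search tree whose pivots are
chosen from the \emph{outputs} of the copies.
The outputs at the leaves then occupy disjoint ranges of quality, and
concatenating them requires guessing only a constant number of bits per copy.

We make no attempt to optimize constants, and those in our upper and lower
bounds are far apart.
Our bounds for spare girls leave a gap of at most $O(\sqrt{\log n})$ when
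$N = n^{1+o(1)}$.

\subsection{Related Work.}
The closest work is \cite{BEFPPS}; we quote its arXiv version.
Lemma~\ref{lemma:boys-to-girls} combines two of its transformations, and the
arrival orders in our upper bounds are the ones it introduced.
What we add on the upper bound side is the analysis of the success probability
and of spare girls.

The piles are those of patience sorting, which underlies a standard proof of
the Erd\H{o}s--Szekeres theorem \cite{ES35}; see Aldous and Diaconis
\cite{AD99}.
A long monotone subsequence does not by itself give satisfied boys.
It may not be recognizable online, and one vacant position blocks every boy
matched below it.
Online selection of monotone subsequences from \emph{random} input goes back
to Samuels and Steele \cite{SS81}.

Several other objectives have been studied for irrevocable placement in an
array.
Assadi, Balkanski, and Paes Leme \cite{ABP19} minimize inversions in the
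comparison model.
They obtain $\Theta(n^{3/2})$ under random arrival and observe that
adversarial arrival forces $\Omega(n^2)$.
They also exploit spare positions by laying out a binary search tree, an idea
that we use in Section~\ref{section:spare}.
In online sorting \cite{AABK23, ABBKK24}, numerical values are revealed and
the cost is the sum of differences between adjacent cells.
Reserving a segment of the array for each class of items is a standard device
there, with classes defined by value.
For independent uniform values, Kuklinski and Vogel \cite{KV23} study the
probability of a perfectly sorted array, and Jain, King, and Mizgerd
\cite{JKM26} study the time needed to complete one when items may be
discarded.
For online algorithms with advice, including the usual conversion of random
bits into advice, see \cite{BFKLM17}.

\section{General Transformations}
\label{section:transformations}
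We view the girls as the cells of an array, numbered $1, 2, \dots$ from left
to right, and the boys as distinct numbers that \DM{} can only compare.
There are two ways of doing so.

In the \emph{direct picture}, cell $1$ is the most preferred girl and smaller
boys are preferred.
A boy in the array is a \emph{record} if every cell on his left is occupied by
a smaller boy.
The satisfied boys are exactly the records.

In the \emph{mirror picture}, cell $1$ is the least preferred girl and larger
boys are preferred.
The unmatched boys are put in an extra cell $0$ of unlimited capacity.
The girl of cell $c \ge 1$ is satisfied if and only if her cell holds a boy who
is larger than all boys in cells $0, \dots, c-1$.

\begin{lemma}[after \cite{BEFPPS}] \label{lemma:boys-to-girls}
In balanced instances, every deterministic algorithm \Alg{} can be transformed
into a deterministic algorithm that, on each arrival order, satisfies at least
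as many girls as \Alg{} satisfies boys when the boys' ranking is reversed.
Hence $P_b(n,k) \le P_g(n,k)$.
\end{lemma}
\begin{proof}
Regard \Alg{} as a procedure that creates records, and simulate it in the
mirror picture.
Whenever it leaves a boy unmatched, or selects a cell that is taken in the real
array, put the boy in the rightmost free cell.

Suppose that \Alg{} eventually fills cells $1, \dots, i$.
We claim, by induction on time, that the real array agrees with \Alg{} on these
cells.
A boy whom \Alg{} sends to one of them finds it free.
There are only $n - i$ other boys, and only they occupy the last $n-i$ cells.
So each of them finds one of the last $n-i$ cells free and is put in such a
cell.
This proves the claim, so every record of \Alg{} is a record of the real array.
As no boy is unmatched, the girl of every record is satisfied.
\end{proof}

It therefore suffices to design algorithms for boys and to prove upper bounds
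for girls.
The following elementary observation settles the case $k = n$ exactly; its
proof is in Appendix~\ref{appendix:missing-proofs}.
Write $\Cat(n) = \frac{1}{n+1}\binom{2n}{n} \le 4^n/(n+1)$ for the $n$th
Catalan number.

\begin{observation} \label{observation:catalan}
$P_b(n,n) = P_g(n,n) = 1 / \Cat(n)$.
\end{observation}

\section{Balanced Instances}
\label{section:balanced}

\begin{theorem} \label{theorem:main}
There is a universal constant $C$ such that for all $2 \le k \le n$,
\[
\exp \left( -C \, \frac{k^2}{n} \right)
\, \le \, P_b(n,k) \, \le \, P_g(n,k) \, \le \,
\exp \left( -\frac{k^2}{120 \, n} \right) \, .
\]
If moreover $k \le \sqrt n / 4$, then $P_b(n,k) \ge 1 - 8k^2/n$.
\end{theorem}

The theorem follows from Lemma~\ref{lemma:boys-to-girls} together with
Lemmas \ref{lemma:small}, \ref{lemma:large}, and \ref{lemma:upper} below.
Taking $k = \lfloor \sqrt n / 4 \rfloor$ gives the lower bound in the next
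corollary, whose upper bound is from \cite{BEFPPS}.
(For $n < 64$, note that every perfect matching satisfies a boy and a girl.)

\begin{corollary} \label{corollary:expectation}
In balanced instances with adversarial arrival, the optimal expected number of
satisfied boys is $\Theta(\sqrt n)$, and the same holds for girls.
\end{corollary}

Let $F_b(n,k)$ be the least size of a family of deterministic algorithms such
that, on every arrival order of a balanced instance, some member satisfies at
least $k$ boys.
Define $F_g(n,k)$ likewise for girls.
The logarithm of this size is the number of advice bits needed.
The next corollary is proved in Appendix~\ref{appendix:missing-proofs}.

\begin{corollary} \label{corollary:advice}
For $2 \le k \le n$, both $\log F_b(n,k)$ and $\log F_g(n,k)$ are
$\Theta(k^2/n + \log k)$.
\end{corollary}

\subsection{Satisfying Few Individuals}
\label{section:few}

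\begin{lemma} \label{lemma:small}
If $2 \le k \le \sqrt n / 4$, then
$P_b(n,k) \ge 1 - 8k^2/n \ge \exp(-12 k^2/n)$.
\end{lemma}

The proof uses a deterministic procedure $\Sweep(q,u,k)$, whose three
parameters are positive integers.
We work in the direct picture.

The procedure keeps $q$ initially empty \emph{piles}, numbered $1, \dots, q$.
The \emph{type} of an arriving boy is the largest $j$ such that pile $j$ is
empty or the last boy added to it is smaller than the new boy.
The new boy is then added to pile $j$.
If there is no such $j$, his type is $0$ and he joins no pile.
Piles are maintained for the whole input and do not depend on where boys are
placed.
Each pile is increasing in order of arrival, and:
\begin{enumerate}
\item[(P1)] When a boy of type $i$ arrives, each pile $j > i$ already contains
a larger boy.
\item[(P2)] A boy of type $j \ge 1$ is larger than every earlier boy of type at
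most $j$.
\end{enumerate}
Here (P1) is immediate from the definition.
Property (P2) follows from (P1) because pile $j$ is increasing.

The array consists of consecutive \emph{segments} $S_1, \dots, S_q$, each of
$u + k$ cells.
Let $a$ be the index of the leftmost segment that is not yet full.
A boy of type $j$ is handled as follows.
\begin{itemize}
\item If $j \le a$, he is put in the leftmost free cell, which lies in $S_a$.
\item If $j > a$, he is called \emph{early}.
If $S_j$ holds fewer than $u$ boys, he is put in its leftmost free cell.
Otherwise he is left unmatched and we say that $S_j$ \emph{overflows}.
\end{itemize}
Once all segments are full, the remaining boys are left unmatched and none of
them is called early.
Since $a$ never decreases, two invariants hold:
\begin{enumerate}
\item[(I1)] $S_j$ holds only boys of type at most $j$.
\item[(I2)] Every segment $S_j$ with $j > a$ has at least $k$ free cells.
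\end{enumerate}
By (I2), the segments become full in the order $S_1, S_2, \dots$.

\begin{lemma} \label{lemma:sweep}
Run $\Sweep(q,u,k)$ on at least $q(u+k) + M$ boys.
If fewer than $M$ of them are early, then all segments become full, and fewer
than $M/u$ segments contain no record.
\end{lemma}
\begin{proof}
More than $q(u+k)$ boys are not early, and each of them takes a cell as long as
one is free.
So all segments become full.
If $S_j$ overflows, then more than $u$ early boys have type $j$.
Hence fewer than $M/u$ segments overflow.

We show that a segment $S_j$ that does not overflow contains a record.
This is clear for $j = 1$.
For $j \ge 2$, let $x$ be the largest boy in $S_1, \dots, S_{j-1}$.
His type is less than $j$ by (I1), and $a < j$ held when he arrived.
By (P1), some boy $y > x$ of type $j$ arrived before $x$.
Then $a < j$ held at the arrival of $y$ too, so $y$ was early and was put in
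$S_j$.
Therefore the largest boy in $S_j$ is a record.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:small}]
Set
\[
q = 2k \, , \qquad
u = \left\lfloor \frac{n - 2k^2}{3k} \right\rfloor \, , \qquad
M = ku \, .
\]
Then $q(u+k) + M = 3ku + 2k^2 \le n$.
Since $2k^2 + 3k \le 7k^2/2 \le n/4$, we also have $u \ge n/(4k)$.

\DM{} draws $r$ uniformly from $\{1, \dots, M\}$ and runs $\Sweep(q,u,k)$ on
the first $q(u+k)$ cells.
If an $r$th early boy $x$ arrives, of type $j$ say, then \DM{} \emph{switches}.
It puts $x$ and the next $k-1$ boys of type $j$ each in the leftmost free cell,
and leaves all other boys unmatched.

Fix the arrival order.
The early boys of the run without a switch form a fixed list.
If this list has fewer than $r$ members, there is no switch, and
Lemma~\ref{lemma:sweep} gives more than $q - M/u = k$ records.

Otherwise, suppose that $x$ is not among the last $k-1$ boys of his pile.
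At the time of the switch, $S_j$ has at least $k$ free cells by (I2).
So $k$ boys are placed after the switch, all within $S_1, \dots, S_j$.
They are increasing, and by (I1) and (P2) they are larger than all previous
occupants of these segments.
Each takes the leftmost free cell, so each is a record.

At most $q(k-1)$ boys are among the last $k-1$ of a pile.
Hence \DM{} fails with probability at most
$q(k-1)/M \le 2k/u \le 8k^2/n$.
Finally, $8k^2/n \le 1/2$, and $1 - z \ge 4^{-z}$ for $0 \le z \le 1/2$.
\end{proof}

\subsection{Satisfying Many Individuals}
\label{section:many}

\begin{lemma} \label{lemma:large}
If $\sqrt n / 4 < k \le n$, then $P_b(n,k) \ge \exp(-O(k^2/n))$.
\end{lemma}

We first package the sweep so that its output can be cut in half.
Fix an integer $\ell \ge 1$ and put $h = 324 \, \ell^2$.
A \emph{gadget} reads $h$ boys and writes some of them, online and each at most
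once, into four private arrays $A_0, A_1, W_0, W_1$, called \emph{blocks}.
We say that it \emph{succeeds} if for some $X \in \{A, W\}$:
\begin{itemize}
\item $X_0$ and $X_1$ are full, and each of them contains at least $\ell$
records of the concatenation $X_0 X_1$; and
\item if $X = W$, then $A_0$ and $A_1$ are empty.
\end{itemize}
This $X$ is unique, and we call it the \emph{winning letter}.

\begin{lemma} \label{lemma:gadget}
There is a randomized gadget that succeeds with probability at least $7/8$ on
every sequence of $h$ boys.
Its blocks have fixed lengths, each at most $h/2$ and together at most $h$.
\end{lemma}
\begin{proof}
Let $W_0$ and $W_1$ be the two halves of the array of
$\Sweep(4\ell, 64\ell, 1)$, so each consists of $2\ell$ segments and has
$2\ell(64\ell+1)$ cells.
Let $A_0$ and $A_1$ have $\ell$ cells each.
Put $M = 64\ell^2$, and note that $4\ell(64\ell+1) + M \le h$.
Draw $r$ uniformly from $\{1, \dots, M\}$ and run the sweep.
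If an $r$th early boy arrives, write him and the next $2\ell-1$ boys of his
type into $A_0 A_1$ from left to right, and write no other boy from then on.

If no $r$th early boy arrives, then by Lemma~\ref{lemma:sweep} both $W_0$ and
$W_1$ are full and fewer than $\ell$ segments lack a record.
So the gadget succeeds with letter $W$.
Otherwise it succeeds with letter $A$, unless that boy is among the last
$2\ell - 1$ of his pile.
This excludes at most $4\ell \cdot 2\ell = M/8$ values of $r$.
\end{proof}

Next we define the \emph{tree process}, which \DM{} will simulate online.
Its nodes are the binary strings, and the children of $v$ are $v0$ and $v1$.
Each node $v$ has its own gadget and a \emph{delay} $d_v$, uniform in
$\{0, \dots, 7\}$.
All delays and all gadgets' coins are independent.
Each node receives a stream of boys, and the root receives the whole input.

Node $v$ discards the first $d_v h$ boys of its stream and feeds the next $h$
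boys to its gadget.
When the gadget has read $h$ boys, $v$ becomes \emph{closed} and defines a
\emph{pivot} $z_v$.
If the gadget succeeded with letter $X$, then $z_v$ is the largest boy in
$X_0$; otherwise $z_v = \infty$.
Each later boy of the stream is forwarded to $v0$ if he is smaller than $z_v$,
and to $v1$ otherwise.
(The delays are needed only in Section~\ref{section:spare}.)

At the end, let $T$ consist of the root and the children of the closed nodes.
It is a full binary tree whose internal nodes are the closed nodes, and there
are at most $\mu = \lfloor n/h \rfloor$ of these.
Give the root the interval $\mathbb{R}$, and if a closed node $v$ has interval
$J_v$, set
\[
J_{v0} = J_v \cap (-\infty, z_v] \, , \qquad
J_{v1} = J_v \cap (z_v, \infty) \, .
\]
The stream of $v$ lies in $J_v$.
The intervals of the leaves of $T$ are disjoint and increase from left to
right.

A leaf $w = vb$ of $T$, with $b \in \{0,1\}$, is \emph{good} if the gadget of
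$v$ succeeded and the gadget of $w$ has read no boy.
In this case let $X(w)$ be the block $X_b$ of $v$, where $X$ is the winning
letter of $v$.
The records of $X_0 X_1$ that lie in $X_0$ are at most $z_v$, and those in
$X_1$ exceed $z_v$.
Consequently:
\begin{enumerate}
\item[(G)] $X(w)$ is full and its largest boy lies in $J_w$.
It contains at least $\ell$ boys who lie in $J_w$ and are larger than all boys
on their left in $X(w)$.
\end{enumerate}
We call these boys the \emph{stars} of $w$.

\begin{lemma} \label{lemma:tree}
If $n \ge 8h$, then on every arrival order the expected number of good leaves
is at least $n/(64h)$.
With probability at least $1/256$ there are at least $n/(128h)$ good leaves.
\end{lemma}
\begin{proof}
The root is closed since $n \ge 8h$, so every leaf has a parent.
Every boy is discarded or read at exactly one node of $T$, and a node accounts
for at most $8h$ boys.
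Thus $|T| \ge n/(8h)$.

Call a node \emph{interrupted} if its gadget reads at least one but fewer than
$h$ boys, and \emph{failed} if it is closed and its gadget did not succeed.
Whether $v \in T$, and the stream of $v$, are determined by the randomness of
the proper ancestors of $v$.
Condition on that randomness.
At most one value of $d_v$ makes $v$ interrupted.
Given $d_v$ as well, the input of the gadget is fixed, so $v$ is failed with
probability at most $1/8$.
Summing over $v$, the expected numbers of interrupted nodes and of failed nodes
are each at most $\Ex|T|/8$.

More than half of the nodes of $T$ are leaves.
A leaf that is not good is interrupted or is one of the two children of a
failed node.
The expected number of good leaves is therefore at least
\[
\left( \frac12 - \frac18 - \frac28 \right) \Ex|T| \, \ge \, \frac{n}{64h} \, .
\]
There are never more than $\mu + 1 \le 2n/h$ leaves.
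So the probability $\theta$ of having at least $n/(128h)$ good leaves satisfies
$\theta \cdot 2n/h + n/(128h) \ge n/(64h)$, that is, $\theta \ge 1/256$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:large}]
Let $D = 128 \cdot 324$.
If $k > n/D$, then Observation~\ref{observation:catalan} gives
$P_b(n,k) \ge 4^{-n} \ge 4^{-D^2 k^2/n}$.
Otherwise take $\ell = \lfloor n/(Dk) \rfloor \ge 1$.
Since $k > \sqrt n/4$, we have $\ell \le 4 \sqrt n / D$ and hence $8h \le n$.
Since $\ell \ge n/(2Dk)$, we have $\mu = O(k^2/n)$.

A \emph{plan} is a full binary tree with between $1$ and $\mu$ internal nodes,
in which each leaf is labelled $A$, $W$, or ``none''.
The number of plans is at most
\[
3^{\mu+1} \sum_{m=1}^{\mu} \Cat(m) \, \le \, 3^{\mu+1} 4^{\mu}
\, \le \, 36^{\mu} \, .
\]
\DM{} draws a plan uniformly, independently of the tree process.
It goes through the leaves of the plan from left to right.
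To a leaf $vb$ labelled $X \in \{A,W\}$ it allots the next unallotted cells of
the real array, as a copy of the block $X_b$ of $v$.
The two children of a node use at most $h$ cells together, so the allotted
cells form a prefix of length at most $\mu h \le n$.
\DM{} then simulates the tree process.
When a gadget writes a boy into a cell that has a copy, \DM{} puts him in the
copy.
All other boys are left unmatched.

The plan is \emph{correct} if its tree is $T$, every good leaf is labelled by
the winning letter of its parent, and the other leaves are labelled ``none''.
Given any outcome of the tree process, this has probability at least
$36^{-\mu}$.
If the plan is correct, the allotted prefix is the concatenation, from left to
right, of the blocks $X(w)$ of the good leaves.
By (G) this prefix is full.
Also by (G), a star of $w$ is larger than all boys in the block of any earlier
good leaf $w'$, because $J_{w'}$ lies below $J_w$.
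So every star is a record.

By Lemma~\ref{lemma:tree}, with probability at least $36^{-\mu}/256$ the number
of records is at least
\[
\ell \cdot \frac{n}{128h} \, = \, \frac{n}{D\ell} \, \ge \, k \, .
\]
As $\mu = O(k^2/n)$ and $k^2/n > 1/16$, this probability is
$\exp(-O(k^2/n))$.
\end{proof}

\subsection{The Upper Bound}
\label{section:upper}

\begin{lemma} \label{lemma:upper}
For $2 \le k \le n$, we have $P_g(n,k) \le \exp(-k^2/(120n))$.
\end{lemma}

We work in the mirror picture and use the arrival orders of \cite{BEFPPS}.
Label each time $t = 1, \dots, n$ as \emph{high} or \emph{low}.
The boy arriving at time $t$ is the largest remaining boy if the label is high,
and the smallest remaining boy if it is low.
He inherits the label of his arrival time.
These orders have two properties:
\begin{enumerate}
\item[(O1)] The relative order of the first $t$ boys is determined by the first
$t-1$ labels.
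Hence so is the $t$th move of a deterministic \DM{}.
\item[(O2)] A low boy is smaller than every later boy and every high boy.
\end{enumerate}

Consider a move made when $s$ boys have so far been left unmatched.
Call it a \emph{trial} if it leaves the current boy unmatched or puts him in
one of the $s+1$ leftmost free cells.
Let $Z$ be the number of trials that precede the first trial involving a high
boy, or the total number of trials if there is no such trial.

\begin{lemma} \label{lemma:trials}
In a balanced instance with an arrival order of this form, at most $Z$
satisfied girls are matched to low boys.
\end{lemma}
\begin{proof}
Call a low boy \emph{useful} if his girl is satisfied.
By (O2), all later boys and all high boys end up on the right of a useful boy.
Suppose that he arrives at time $t$, after $s$ boys were left unmatched.
There are then $n - t + 1 + s$ free cells, and at least $n-t$ of them must be
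on his right.
So every useful boy is placed by a trial.
This proves the lemma if no trial involves a high boy.

Otherwise consider the first trial that does, and let $s$ be the number of boys
left unmatched before it.
If it leaves the high boy unmatched, no boy is useful.
Suppose that it puts him in cell $c$.
Of the $Z$ preceding trials, $s$ left a boy unmatched, so at most $Z - s$
useful boys arrived earlier.
Any later useful boy takes one of the at most $s$ cells on the left of $c$ that
are still free.
The total is at most $Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:upper}]
Let the labels be independent, each high with probability $p = k/(20n)$.
By averaging, it suffices to bound the success probability of a deterministic
\DM{} on this random order.

By (O1), we may generate each label after the corresponding move.
Use two independent sequences of $p$-biased coins for this purpose.
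The first supplies the labels of the trials, up to and including the first high
one, and the second supplies all other labels.
Let $Z'$ be the number of lows before the first high in the first sequence, and
let $Y$ be the number of highs among the first $n$ coins of the second.
Then $Z'$ and $Y$ are independent, $Z \le Z'$, and there are at most $Y+1$ high
boys.
By Lemma~\ref{lemma:trials}, at most $Z' + Y + 1$ girls are satisfied.

Put $i = \lfloor k/2 \rfloor \ge k/3$, $j = \lceil k/2 \rceil$, and
$x = k^2/(60n)$.
Then
\[
\Pr(Z' \ge i) = (1-p)^i \le e^{-x} \, , \qquad
\Pr(Y \ge j) \le \left( \frac{enp}{j} \right)^{j}
\le \left( \frac{e}{10} \right)^{j} \le e^{-j} \, .
\]
If $Z' < i$ and $Y < j$, then at most $i + j - 1 = k-1$ girls are satisfied.
By independence, the success probability is at most
$e^{-x} + e^{-j}(1 - e^{-x})$.
Since $j \ge 1$ and $x/2 \le j/60$, we have $e^{-j} \le \frac12 e^{-x/2}$.
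Also $1 - e^{-x} \le 2(1 - e^{-x/2})$.
The success probability is thus at most
\[
e^{-x} + e^{-x/2} \left( 1 - e^{-x/2} \right) \, = \, e^{-x/2} \, . \qedhere
\]
\end{proof}

\section{Spare Girls}
\label{section:spare}
We now allow $N \ge n$ girls.
Only the $n$ most preferred girls can be matched to a satisfied boy, so nothing
changes for the boys.
For the girls, spare cells play the role that guessing played in
Section~\ref{section:many}.

\begin{theorem} \label{theorem:spare}
With $n$ boys, $N$ girls, $n \le N \le 2^n$, and adversarial arrival, the
optimal expected number of satisfied girls is
\[
\Omega \left( \sqrt{n \log (2N/n)} \right)
\qquad \text{and at most} \qquad
2 \sqrt{n (1 + \ln N)} \, .
\]
In particular, for every fixed $\epsilon > 0$ it is $\Theta(\sqrt{n \log N})$
when $n^{1+\epsilon} \le N \le 2^n$.
\end{theorem}
\begin{proof}
We use the mirror picture for both bounds.

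\emph{Upper bound.}
We may assume that $p = \sqrt{(1+\ln N)/n} \le 1$, since otherwise the bound
exceeds $n$.
Use the orders of Section~\ref{section:upper} with independent labels, each
high with probability $p$, and fix a deterministic \DM{}.
For $1 \le c \le N$, let $Z_c$ be the number of low boys put in cells
$0, \dots, c$ before any high boy is put there.
By (O1), $\Pr(Z_c \ge i) \le (1-p)^i \le e^{-pi}$.

Let $c$ be the rightmost cell in which a satisfied girl has a low boy, if there
is one.
By (O2), cells $0, \dots, c$ contain no high boy, so at most $Z_c$ satisfied
girls have low boys.
The expected number of satisfied girls is therefore at most
\[
np + \Ex \max_c Z_c
\, \le \, np + \int_0^\infty \min \{ 1, N e^{-py} \} \, dy
\, = \, np + \frac{1 + \ln N}{p} \, ,
\]
which equals $2\sqrt{n(1+\ln N)}$.

\emph{Lower bound.}
Put $\lambda = \log_2 (N/n) \le n$.
If $\lambda < 32 \cdot 324$, apply Corollary~\ref{corollary:expectation} to any
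$n$ of the girls; vacant cells do not affect the satisfaction of other girls.
Otherwise let $\ell = \lceil \sqrt{n/\lambda} \, \rceil \le 2\sqrt{n/\lambda}$.
Then $h = 324\ell^2 \le n/8$ and $\mu = \lfloor n/h \rfloor \le \lambda/324$.

\DM{} simulates the tree process, in which every node of $T$ has depth at most
$\mu$.
Define a \emph{region} of cells for each node recursively.
The region of a node of depth $\mu+1$ has no cells.
The region of a node $v$ of depth at most $\mu$ is the concatenation
\[
\Lambda^A_{0} \;\, A_0 \;\, \Lambda^A_{1} \;\, A_1 \;\,
\Lambda^W_{0} \;\, W_0 \;\, \Lambda^W_{1} \;\, W_1 \, .
\]
Here $A_0, A_1, W_0, W_1$ are the blocks of the gadget of $v$, and
$\Lambda^A_b$ and $\Lambda^W_b$ are two copies of the region of $vb$.
The region of the root has at most $h \sum_{i=0}^{\mu} 4^i \le 4^\mu n \le N-n$
cells, and we put it at the left end of the array.

Each node of $T$ uses just one copy of its region, denoted by $\Lambda(v)$.
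When $v$ is closed, its children are given $\Lambda(vb) = \Lambda^X_b$ inside
$\Lambda(v)$, where $X$ is the winning letter of $v$, or $X = A$ if $v$ failed.
This happens before they receive any boy.
A boy written by the gadget of $v$ is put in the corresponding cell of
$\Lambda(v)$.
Every other boy is put in one of the $n$ rightmost cells of the array.
Thus all boys are matched, and all boys in $\Lambda(v)$ lie in $J_v$.

We claim that, for each $v \in T$, every boy who ends up on the left of
$\Lambda(v)$ is smaller than every point of $J_v$.
This is vacuous for the root.
Suppose that it holds for a closed node $v$, and let $X$ be as above.
The part of $\Lambda(v)$ on the left of $\Lambda(v0)$ contains no boy.
Indeed, if $X = A$ this part has no cells, and if $X = W$ then $A_0$ and $A_1$
are empty and the copies $\Lambda^A_b$ are unused.
So the claim holds for $v0$.
The only further boys on the left of $\Lambda(v1)$ are those in $\Lambda(v0)$
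and $X_0$.
They are at most $z_v$, so the claim holds for $v1$ too.

Let $w$ be a good leaf.
The block $X(w)$ lies immediately on the right of $\Lambda(w)$, and
$\Lambda(w)$ contains no boy because the gadget of $w$ has read none.
By the claim and (G), each star of $w$ is larger than all boys on his left, so
his girl is satisfied.
By Lemma~\ref{lemma:tree}, the expected number of stars is at least
\[
\ell \cdot \frac{n}{64h} \, = \, \Omega(n/\ell)
\, = \, \Omega \left( \sqrt{n\lambda} \right) \, . \qedhere
\]
\end{proof}

\appendix

\section{Missing Proofs}
\label{appendix:missing-proofs}

\begin{proof}[Proof of Observation~\ref{observation:catalan}]
Use the direct picture and identify the boys with their ranks $1, \dots, n$.
Satisfying all boys and satisfying all girls both mean putting boy $i$ in cell
$i$ for every $i$.

For the lower bound, \DM{} draws uniformly one of the $\Cat(n)$ binary trees
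with $n$ nodes, and identifies its nodes with the cells in symmetric (in-order)
order.
Each boy starts at the root, moves left or right at each occupied node
according to his comparison with its occupant, and takes the first vacant node
that he meets.
He is left unmatched if he leaves the tree.
If the chosen tree is the shape of the binary search tree of the arrival order,
the array ends up sorted.

For the upper bound, consider the orders in which each boy comes from the
leftmost maximal interval of ranks that have not yet arrived.
Conditioning on the first boy shows that their number satisfies the Catalan
recurrence, so there are $\Cat(n)$ of them.
Suppose that a deterministic \DM{} sorts two such orders, and that they agree
on the first $t-1$ boys.
Their $t$th boys come from the same interval, so they compare with the earlier
boys in the same way and are put in the same cell.
As both arrays end up sorted, these boys are equal.
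By induction the two orders coincide.
Hence every algorithm sorts a uniformly random order from this family with
probability at most $1/\Cat(n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:advice}]
Lemma~\ref{lemma:boys-to-girls} gives $F_g(n,k) \le F_b(n,k)$, so we bound
$F_g$ from below and $F_b$ from above.

Take a family of $F$ algorithms as in the definition of $F_g(n,k)$.
Running a uniformly random member shows that $P_g(n,k) \ge 1/F$, so
$\ln F \ge k^2/(120n)$.
Next, build an order as in Section~\ref{section:upper} by labelling time $t$
high exactly when some member makes its first trial at time $t$.
This is well defined by (O1).
There are at most $F$ high boys, and $Z = 0$ for every member.
By Lemma~\ref{lemma:trials}, no member satisfies more than $F$ girls.
Hence $F \ge k$, and $\log F = \Omega(k^2/n + \log k)$.

If $k \le \sqrt n/4$, apply the algorithm of Lemma~\ref{lemma:small} to the
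first $16k^2$ boys and the first $16k^2$ cells.
It succeeds with probability at least $1/2$ and is a mixture of at most $16k^2$
deterministic algorithms, so $F_b(n,k) \le 16k^2$.
If $k > \sqrt n/4$, draw $\lceil n \ln n / P_b(n,k) \rceil$ deterministic
algorithms independently from an optimal randomized one.
On a given order, all of them fail with probability at most $n^{-n} < 1/n!$.
So some outcome of the draw covers all orders.
By Theorem~\ref{theorem:main}, $\log F_b(n,k) = O(k^2/n + \log n)$, and
$\log n = O(\log k)$ because $n < 16k^2$.
\end{proof}

\end{document}
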